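\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,natbib}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\lea}{<^{+}}\newcommand{\gea}{>^{+}}\newcommand{\eqa}{=^{+}}
\newcommand{\lem}{<^{\ast}}\newcommand{\gem}{>^{\ast}}
\newcommand{\K}{\mathbf{K}}\newcommand{\I}{\mathbf{I}}\newcommand{\D}{\mathbf{D}}
\newcommand{\m}{\mathbf{m}}\newcommand{\ml}{\underline{\mathbf{m}}}
\newcommand{\dd}{\mathbf{d}}\newcommand{\Q}{\mathcal{Q}}\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathfrak{T}}\newcommand{\CC}{\mathfrak{C}}
\newtheorem{thm}{Theorem}\newtheorem{lmm}{Lemma}\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}\newtheorem{dff}{Definition}

\title{Entangled Outputs and the Limits of Algorithmic No-Cloning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
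Epstein's algorithmic no-cloning theorem concerns machines with unentangled outputs. We determine by how much it fails for entangled outputs, measuring the information shared by $k$ registers of $n$ qubits by their deficiency of randomness with respect to $k$ independent copies of the universal semi-density matrix. For each fixed $k$, the maximum of this quantity is $(k-1/k)n\pm O(1)$. The case $k=1$ answers a question of Epstein. For $k=2$ the maximum $3n/2$ is attained by $n$ EPR pairs, to which product tests assign $n$ bits and von Neumann entropy assigns $2n$. We give a formula, exact up to a constant, for every elementary bipartite pure state relative to its description. We also show that, up to logarithmic terms, EPR pairs recover the missing $n/2$ bits when one party holds $n$ bits of Chaitin's $\Omega$.
\end{abstract}

\section{Introduction}
A quantum state cannot in general be copied, and \citet{Epstein19} showed that most states have almost no algorithmic information that could be duplicated. He defined a mutual information $\I$ between quantum states and proved that $2^{\I(\ket\psi:\ket\psi)}$ has bounded average over pure states. He then proved that, relativized to an elementary unitary transform $C$,
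\begin{equation}\label{eq:epstein}
C\ket\psi\ket{0^n}=\ket\phi\ket\varphi\quad\text{implies}\quad
\I(\ket\phi:\ket\varphi)\le\I(\ket\psi:\ket\psi)+O(1).
\end{equation}
The hypothesis that the output is a product is restrictive. Even the transform that copies basis states violates it on every proper superposition of them.

This paper determines the price of removing that hypothesis. The term $\I$ is built from product tests against $\bmu\otimes\bmu$, where $\bmu$ is the universal semi-density matrix. Admitting all tests gives Epstein's deficiency of randomness $\dd(\,\cdot\,|\bmu\otimes\bmu)$, which he also proposed as a measure of information. For a joint state $\omega$ of $k$ registers of $n$ qubits we write $\D(\omega)=\dd(\omega|\bmu^{\otimes k})$.

Some correction to (\ref{eq:epstein}) is clearly needed, since a machine can hand the same $n$ random bits to both outputs. The von Neumann mutual information of $n$ EPR pairs suggests that the worst case is $2n$. The true value is $3n/2$. For fixed $k$ we prove the following.
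\begin{enumerate}
\item $\max_\omega\D(\omega)=(k-1/k)n\pm O(1)$, while the maximum over separable states is $(k-1)n\pm O(1)$. The least term that must be added to the right side of (\ref{eq:epstein}) to bound $\D(C\ket\psi\ket{0^n})$ for all $C$ and $\ket\psi$ is $3n/2\pm O(1)$.
\item Let $k\ge2$, $m\le n$ and $f=(k-1/k)n-(1-1/k)m$. For every isometry from $m$ qubits into the $k$ registers, the average of $2^{\D}$ over uniformly random inputs is $O(2^f)$. Relativized to $m$, there is a computable isometry with $\D\ge f-O(1)$ on every input.
\item Let $\Psi$ be an elementary bipartite pure state with Schmidt coefficients $s_1\ge s_2\ge\cdots$. Relativized to $\Psi$, we have $\D(\Psi)=2\log\sum_i i^{1/4}s_i\pm O(1)$.
\item Let two parties hold strings $x,y$ of length $n-e$ and share $e$ EPR pairs. Choose $j\le n$ with $\K(\Omega_j/x)+\K(\Omega_j/y)=e\pm O(\log n)$, where $\Omega_j$ is the $j$ bit prefix of the halting probability. Then $\D=e+j+\I(x:y/\Omega_j)\pm O(\log n)$.
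\end{enumerate}
Item 1 is contained in Theorem \ref{thm:typical} and Corollary \ref{cor:max}. Items 2, 3 and 4 are Theorems \ref{thm:outputs}, \ref{thm:schmidt} and \ref{thm:omega}.

The fraction $3/2$ has the following origin. A test that credits $n$ EPR pairs with $2n$ bits is ruined if $\bmu$ puts weight about $2^{-n/2}$ on a random real vector. A surviving test must therefore know $\bmu$ to that precision, and this knowledge costs $n/2$ bits.

Along the way we show that $\dd(\rho|\bmu)=O(1)$ for every density matrix $\rho$, which was posed as an open problem in \citep{Epstein19}. We also improve the bound $\I(\sigma:\rho)\le\K(\sigma/n)+\K(\rho/n)+O(1)$ for elementary states, Theorem 6 of that paper, by deleting the second term.

\section{Related Work}
Mutual information as a deficiency of independence goes back to \citet{Levin84}; see also \citep{Levin12}. The matrix $\bmu$ and quantum randomness tests are due to \citet{Gacs01}. Deficiency with respect to a noncomputable matrix was defined in \citep{Epstein19}, where tests against $\bmu\otimes\bmu$ are applied only to product states. The survey \citep{Epstein24} extends (\ref{eq:epstein}) to quantum operations, still with product outputs. A different mutual information for joint states, based on classical descriptions, appears in \citep{Lemus23}. We know of no earlier determination of $\D$ for EPR pairs, and of no earlier general upper bound below the immediate $kn+O(1)$.

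Several of our tools are borrowed. Naming a late approximation of $\bmu$ by the leading digits of its trace comes from the proof of Theorem 8 in \citep{Gacs01}. Lemma \ref{lmm:stable} is a game argument in the sense of \citep{Muchnik10}. The use of hypercontractivity to analyze random product measurements follows \citep{Montanaro12}. Random subspaces far from all product states are standard \citep{Hayden06,Gross09}. The proof of Theorem \ref{thm:omega} uses random hitting sets as in \citep{EpsteinLevin11}, and the correspondence between running times and prefixes of $\Omega$ surveyed in \citep{VS17}.

\section{Conventions and Kolmogorov Complexity Tools}
Let $\Sigma=\{0,1\}$ and let $\|p\|$ be the length of a string $p$. Logarithms are binary. Throughout, $n\ge2$ and $N=2^n$. The symbols $\lea,\gea,\eqa$ denote relations up to an additive constant, and $\lem,\gem$ denote relations up to a positive multiplicative constant. Constants depend only on $k$ and on the universal prefix machine $U$.

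We write $U_y$ for $U$ with auxiliary input $y$, and $\K(x/y)$ and $\m(x/y)=\sum\{2^{-\|p\|}:U_y(p)=x\}$ for prefix complexity and universal probability. For strings, $\I(x:y/z)=\K(x/z)+\K(y/z)-\K(x,y/z)$. We use the coding theorem and the chain rule freely \citep{LiVi08}. A statement is \emph{relativized} to a finite object if that object is added to every auxiliary input. Our upper bounds on $\D$ in Theorems \ref{thm:typical} and \ref{thm:outputs}, and all lemmas, relativize with constants independent of the object.

The halting probability $\Omega$ is the limit of a computable nondecreasing sequence of rationals $\Omega^t$. Its prefix $\Omega_j\in\Sigma^j$ satisfies $\K(\Omega_j)=j\pm O(\log(j+2))$. It is Solovay complete \citep{KS01}: for each lower computable real $\theta$ there are a constant $c$ and a partial computable rational function $\varphi$ with $0<\theta-\varphi(u)\le c(\Omega-u)$ for all rationals $u<\Omega$.

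\section{Quantum States}
A \emph{register} is a copy of the $n$ qubit space $\Q_n$. Matrices are compared in the positive semidefinite order, and \emph{positive} means positive semidefinite. For a vector $v$ we abbreviate $\bra v\nu\ket v$ to $\nu[v]$ and $\ket v\bra v$ to $vv^*$. A vector or matrix is \emph{elementary} if its entries have rational real and imaginary parts. The state of $n$ EPR pairs is $\Phi_n=N^{-1/2}\sum_x\ket x\ket x$. It is elementary up to a global phase, as $|(1+i)/2|=2^{-1/2}$.

A program \emph{lower computes} $\nu$ if it outputs a nondecreasing sequence of elementary positive matrices with limit $\nu$. As in \citep{Epstein24}, their traces are unrestricted. Put $\ml(\nu/n)=\sum\{\m(q/n):q\text{ lower computes }\nu\}$. The universal semi-density matrix $\bmu=\bmu_n$ on $\Q_n$ has trace at most $1$, and it is the limit of a nondecreasing sequence of elementary positive matrices $\bmu^t$ computable from $n$.

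\medskip\noindent\textbf{Theorem} (\citealp[Theorem 2]{Gacs01}). \textit{If $q$ lower computes $\sigma$ on $\Q_n$ and $\Tr\sigma\le1$, then $\m(q/n)\sigma\lem\bmu$.}\medskip

In particular $I\lem N\bmu$. By rounding upward, any positive matrix of bounded trace whose entries are algebraic numbers computed from $n$ is also $\lem\bmu$.

A \emph{test} is a lower computable matrix $\nu$ on $\Q_n^{\otimes k}$ with $\Tr\nu\bmu^{\otimes k}\le1$. Every test has $\Tr\nu\lem N^k$. Let $\T=\sum_\nu\ml(\nu/n)\nu$, summed over all tests. For $k=2$, let $\CC$ be the same sum restricted to tests of the form $A\otimes B$.

\begin{dff}[\citealp{Epstein19}]
$\D(\omega)=\dd(\omega|\bmu^{\otimes k})=\log\Tr\T\omega$, and $\I(\sigma:\rho)=\log\Tr\CC(\sigma\otimes\rho)$.
\end{dff}

It is convenient to index tests by halting programs. For $p$ in the domain of $U_n$, let $w_p=2^{-\|p\|}$, and let $w(S)=\sum_{p\in S}w_p$. Call $p$ \emph{valid} if $U_n(p)$ lower computes a test $\nu_p$. Then
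\[\T=\sum_{p\text{ valid}}w_p\nu_p .\]
If $U_n(p)$ halts within $t$ steps with output $q$, let $\nu_p^t$ be the last matrix that $q$ outputs within $t$ steps. Here we stop $q$ before any output that is not an elementary positive matrix of the right size, or that breaks monotonicity. If there is no such matrix, let $\nu_p^t=0$. At each stage $t$, only finitely many $\nu_p^t$ are nonzero, and they can be computed. Validity cannot be decided, but the next proposition allows us to list candidates without knowing which are tests.

\begin{prp}\label{prp:list}
Suppose an algorithm, given $n$, lists positive matrices $\nu_i$ with algebraic entries and algebraic weights $a_i>0$, where $\sum_ia_i=O(1)$. Then $\sum\{a_i\nu_i:\Tr\nu_i\bmu^{\otimes k}\le1\}\lem\T$.
\end{prp}
\begin{proof}
Compute an elementary $\nu_i'$ with $\nu_i\le2\nu_i'\le\nu_i+I$, and a program $q_i$ that outputs it. If $\Tr\nu_i\bmu^{\otimes k}\le1$, then $\nu_i'$ is a test. The function $q\mapsto\sum\{a_i:q_i=q\}$ is lower computable and has bounded sum, so it is $\lem\m(q/n)$.
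\end{proof}

\section{Typicality}
Our first lemma says that a small addition to $\bmu$ cannot disturb a large weight of tests. If it could, an algorithm would find that addition, and $\bmu$ would already dominate it. The matrix $\Delta$ below need not be computable.

\begin{lmm}\label{lmm:stable}
For every positive matrix $\Delta$ on $\Q_n$,
\[\sum_{p\text{ valid}}w_p\min\Big\{1,\ \Tr\nu_p\big((\bmu+\Delta)^{\otimes k}-\bmu^{\otimes k}\big)\Big\}\lem\Tr\Delta.\]
\end{lmm}
\begin{proof}
For an integer $l\ge1$, put $\Theta=(1+2^l)^k$ and
\[G_t(\xi)=\sum_pw_p\min\{2\Theta,\ \Tr\nu_p^t(\bmu^t+\xi)^{\otimes k}\},\]
summed over all $p$, valid or not. This is at most $2\Theta$ and is nondecreasing in $t$ and in $\xi\ge0$. Let $\Delta_0,\Delta_1,\dots$ be a computable sequence of elementary positive matrices in which each one occurs infinitely often. Start with $\xi_0=0$. At stage $t$, \emph{accept} $\Delta_t$ and set $\xi_{t+1}=\xi_t+\Delta_t$ if
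\[G_t(\xi_t+\Delta_t)-G_t(\xi_t)\ge2\Theta\Tr\Delta_t.\]
Otherwise set $\xi_{t+1}=\xi_t$. By induction, $2\Theta\Tr\xi_t\le G_t(\xi_t)\le2\Theta$. So the limit $\xi^{(l)}$ has trace at most $1$ and is lower computable from $n$ and $l$. Hence $\sum_l\xi^{(l)}/(l(l+1))\le c\bmu$ for a constant $c$. Fix $l$ with $cl(l+1)\le2^l$. Then $\xi^{(l)}\le2^l\bmu$ for all $n$, and so every valid $p$ has $\Tr\nu_p^t(\bmu^t+\xi_t)^{\otimes k}\le\Theta$ at all stages.

Let $\Delta\ne0$ be elementary. It is accepted only finitely often, so it is rejected at arbitrarily late stages $t$. The matrix $(X+\Delta)^{\otimes k}-X^{\otimes k}$ is a sum of tensor products of copies of $X$ and $\Delta$, so it is nondecreasing in $X\ge0$. At a stage where $\Delta$ is rejected, we therefore have
\[\sum_{p\text{ valid}}w_p\min\Big\{\Theta,\ \Tr\nu_p^t\big((\bmu^t+\Delta)^{\otimes k}-(\bmu^t)^{\otimes k}\big)\Big\}\le G_t(\xi_t+\Delta)-G_t(\xi_t)<2\Theta\Tr\Delta.\]
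Monotone convergence in $t$ proves the lemma for elementary $\Delta$. A general $\Delta$ can be approximated from above by elementary matrices.
\end{proof}

\begin{thm}[Typicality]\label{thm:typical}
Let $\sigma$ and $\rho$ be density matrices on $\Q_n$.
\begin{enumerate}
\item $\dd(\rho|\bmu)\eqa0$.
\item The maximum of $\D$ over fully separable states of $k$ registers is $\eqa(k-1)n$.
\item If $\sigma$ is elementary, then $\I(\sigma:\rho)\lea\K(\sigma/n)$.
\item $\log\Tr\CC\omega\lea n$ for all states $\omega$ of two registers, and $\log\CC[\Phi_n]\eqa n$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma \ref{lmm:stable} to $\Delta=\epsilon\rho$, divide by $\epsilon$, and let $\epsilon\to0$. This gives
\[\Tr\T(\bmu^{\otimes(k-1)}\otimes\rho)=O(1).\]
The upper bounds in (1), (2) and (3) follow, using $\sigma\le I\lem N\bmu$, $\m(\sigma/n)\sigma\lem\bmu$ and $\CC\le\T$. For (4), let $\rho$ be the second marginal of $\omega$. Since $A\otimes B\le(\Tr A)I\otimes B$ for positive $A,B$, we get $\Tr\CC\omega\le\Tr\CC(I\otimes\rho)\lem N$.

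The identity is a test, which gives the lower bound in (1). At least half of all $x\in\Sigma^n$ have $\bra x\bmu\ket x\le2/N$. For each of them, $(N/2)^k(\ket x\bra x)^{\otimes k}$ is a product test with $\ml\gem1/N$. Evaluating one such test at $\ket x^{\otimes k}$, and the sum of all of them at $\Phi_n$, gives the lower bounds in (2) and (4).
\end{proof}

\section{Information of Entangled States}
In this section $k\ge2$, and $V_1,\dots,V_k$ are subspaces of $\Q_n$ of a common dimension $r$.

\subsection{Bounding and Constructing Tests}
A test that is large on an entangled state must also be large on certain random product vectors.

\begin{lmm}\label{lmm:round}
Let $\omega$ be a density matrix supported on $V_1\otimes\dots\otimes V_k$, and let $\gamma=9^{-2k}$. There is a random product vector $z$ with $\E\|z\|^2=r^{k-1}$ such that $\Pr\big(\nu[z]\ge\frac12\Tr\nu\omega\big)\ge\gamma$ for every positive $\nu$. If $\omega$ is the pure state $r^{-1/2}\sum_i\ket i\ket i$, one can take $z=r^{-1/2}g\otimes g$, with $g$ uniform in $\{\pm1\}^r$.
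\end{lmm}
\begin{proof}
Write $\omega=\sum_l\psi_l\psi_l^*$, and put $\psi=\sum_l\varepsilon_l\psi_l$ for independent random signs $\varepsilon_l$. Let $g_j\in V_j$ have independent random signs as coordinates in an orthonormal basis. The vector
\[z=(g_1g_1^*\otimes\dots\otimes g_{k-1}g_{k-1}^*\otimes I)\psi\]
is a product vector, and up to sign it has the stated form in the special case. On $V_j$ we have $\E g_jg_j^*=I$ and $(g_jg_j^*)^2=rg_jg_j^*$. So $\E\|z\|^2=r^{k-1}$, and the mean of $z$ given $\psi$ is $\psi$. By convexity, $Z=\nu[z]$ satisfies $\E Z\ge\E\nu[\psi]=\Tr\nu\omega$.

Now $Z=\sum_if_i^2$, where the $f_i$ are the real and imaginary parts of the coordinates of $\nu^{1/2}z$. These are polynomials of degree at most $2k-1$ in the signs. Bonami's inequality states that $\E f^4\le9^d(\E f^2)^2$ for a real polynomial $f$ of degree $d$ in independent signs \citep[Chapter 9]{ODonnell14}. By the triangle inequality, $(\E Z^2)^{1/2}\le3^{2k-1}\E Z$. The Paley--Zygmund inequality gives $\Pr(Z\ge\frac12\E Z)\ge\frac149^{1-2k}\ge\gamma$.
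\end{proof}

\begin{lmm}\label{lmm:tail}
For $\omega$ as in Lemma \ref{lmm:round} and $\lambda>0$, we have $w\{p\text{ valid}:\Tr\nu_p\omega\ge\lambda\}\lem(r^{k-1}/\lambda)^{1/k}$.
\end{lmm}
\begin{proof}
Write $\sqrt{2/\lambda}\,z=u_1\otimes\dots\otimes u_k$ with factors of equal norm, and put $\Delta=\sum_ju_ju_j^*$. Then
\[(\bmu+\Delta)^{\otimes k}-\bmu^{\otimes k}\ge\Delta^{\otimes k}\ge(2/\lambda)zz^*.\]
So for each $p$ in the set, the minimum in Lemma \ref{lmm:stable} equals $1$ with probability at least $\gamma$. By concavity, $\E\Tr\Delta=k\,\E(2\|z\|^2/\lambda)^{1/k}\le k(2r^{k-1}/\lambda)^{1/k}$. Take expectations in Lemma \ref{lmm:stable}.
\end{proof}

For lower bounds, we start from a projection onto highly entangled states and damp the directions in which an approximation of $\bmu$ is large. Let $\Pi$ project onto an $M$ dimensional subspace of $V_1\otimes\dots\otimes V_k$, and assume that for an integer constant $\kappa$,
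\begin{equation}\label{eq:flat}
\Pi[v]\le\kappa r^{1-k}\quad\text{for all unit product vectors }v.
\end{equation}
A maximally entangled state of two parties satisfies this with $M=\kappa=1$. Given positive matrices $\alpha_j$ on $V_j$ and numbers $\beta_j>0$, define
\begin{equation}\label{eq:filter}
F_j=\Big(I+\frac{r\alpha_j}{2k\kappa\beta_j}\Big)^{-1}\text{ on }V_j,\qquad F=F_1\otimes\dots\otimes F_k,\qquad R=F\Pi F.
\end{equation}
These matrices are extended by zero to the whole space.

\begin{lmm}\label{lmm:filter}
Suppose that $\tau_j\ge\alpha_j$ are matrices on $V_j$ with $\Tr\tau_j\le\beta_j$. Then every unit vector $\Psi$ in the range of $\Pi$ has $F[\Psi]\ge1/2$ and $R[\Psi]\ge1/4$. Furthermore,
\[\Tr R(\tau_1\otimes\dots\otimes\tau_k)\lem Mr^{-k}\prod_j\beta_j+r^{1-k}\prod_j\Tr(\tau_j-\alpha_j).\]
\end{lmm}
\begin{proof}
For a proper subset $S\subset\{1,\dots,k\}$ and positive matrices $\delta_j$ on $V_j$, we claim that
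\begin{equation}\label{eq:marginal}
\Big(\bigotimes_{j\in S}\delta_j\otimes I\Big)[\Psi]\le\kappa r^{-|S|}\prod_{j\in S}\Tr\delta_j.
\end{equation}
By linearity, assume the $\delta_j$ are projections onto unit vectors $v_j$. If $|S|=k-1$, the left side is the maximum of $|\braket{v_1\otimes\dots\otimes v_k|\Psi}|^2$ over the one remaining unit vector, and (\ref{eq:flat}) applies. For smaller $S$, expand $k-1-|S|$ of the identity factors into $r$ such projections each.

The $F_j$ act on different factors and $0\le F_j\le I$, so $I-F\le\sum_j(I-F_j)$ on $V_1\otimes\dots\otimes V_k$. Also $I-F_j\le r\alpha_j/(2k\kappa\beta_j)$ on $V_j$, which has trace at most $r/(2k\kappa)$. By (\ref{eq:marginal}) with $|S|=1$, we get $F[\Psi]\ge1/2$. Since $\Pi\ge\Psi\Psi^*$, it follows that $R[\Psi]\ge F[\Psi]^2\ge1/4$.

The inequality $u/(1+cu)^2\le1/(4c)$ gives
\[F_j\tau_jF_j\le\frac{k\kappa\beta_j}{2r}I+\delta_j,\qquad\delta_j=F_j(\tau_j-\alpha_j)F_j,\]
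where $\Tr\delta_j\le\Tr(\tau_j-\alpha_j)\le\beta_j$. Expand the tensor product of the right sides into $2^k$ terms, and take the trace of each against $\Pi$. By (\ref{eq:flat}), the term $\bigotimes_j\delta_j$ contributes at most $\kappa r^{1-k}\prod_j\Tr\delta_j$. Every other term contributes $\lem Mr^{-k}\prod_j\beta_j$, by (\ref{eq:marginal}) summed over an orthonormal basis of the range of $\Pi$.
\end{proof}

\subsection{Pure States of Two Registers}
\begin{thm}\label{thm:schmidt}
Let $\Psi\in\Q_n\otimes\Q_n$ be an elementary pure state with Schmidt coefficients $s_1\ge\dots\ge s_N\ge0$, so that $\sum_is_i^2=1$. Relativized to $\Psi$,
\[\D(\Psi)\eqa2\log\sum_{i=1}^Ni^{1/4}s_i.\]
\end{thm}
\begin{proof}
A Schmidt decomposition $\Psi=\sum_is_i\,\phi_i\otimes\phi_i'$ with algebraic entries can be computed from $\Psi$. Divide the indices into blocks $B_0=\{1\}$ and $B_b=\{2^{b-1}+1,\dots,2^b\}$ for $1\le b\le n$, and let $r_b=|B_b|$. Let $P_b$ and $P_b'$ project onto the spans of the $\phi_i$ and of the $\phi_i'$ with $i\in B_b$. Put
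\[a_b=r_b^{5/4}s_{r_b},\qquad A=\sum_ba_b,\qquad A'=\sum_br_b^{5/4}s_{2^b}.\]
We have $s_{2^b}\le s_i\le s_{r_b}$ for $i\in B_b$, and $r_{b+1}=2^b\le 2r_b$. Hence $A'\le\sum_ii^{1/4}s_i\lem A\lem A'$. It suffices to prove $(A')^2\lem\T[\Psi]\lem A^2$.

\emph{Upper bound.} Let $\beta_b=A^{-1}\sum_{b'}2^{-|b-b'|/4}a_{b'}$. Then $\beta_b\ge a_b/A$, $\sum_b\beta_b=O(1)$, and $0<\beta_{b'}\le2^{|b-b'|/4}\beta_b$. By universality, $\sum_b(\beta_b/r_b)(P_b+P_b')\lem\bmu$. So every valid $p$ has $\Tr\nu_p(P_b\otimes P_b')\lem r_b^2/\beta_b^2$.

Write $\Psi=\sum_bc_b\Psi_b$, where $\Psi_b$ is a unit vector in the range of $P_b\otimes P_b'$ and $0\le c_b\le s_{r_b}\sqrt{r_b}$. For valid $p$, let $X_b(p)=(\nu_p[\Psi_b]/r_b)^{1/2}$. Then $X_b\le Y_b$, where $Y_b$ is a fixed constant times $\sqrt{r_b}/\beta_b$. Lemma \ref{lmm:tail} gives $w\{X_b\ge u\}\lem1/u$. Since $\min(1/u,1/v)\le u^{-1/4}v^{-3/4}$, for $b\le b'$ we obtain
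\begin{align*}
\sum_{p\text{ valid}}w_pX_b(p)X_{b'}(p)&=\int_0^{Y_b}\!\!\int_0^{Y_{b'}}w\{X_b\ge u,\ X_{b'}\ge v\}\,dv\,du\\
&\lem Y_b^{3/4}Y_{b'}^{1/4}\ \lem\ 2^{-(b'-b)/16}\sqrt{Y_bY_{b'}}.
\end{align*}
The last step uses $Y_b/Y_{b'}\lem2^{-(b'-b)/4}$. By the triangle inequality, $\nu_p[\Psi]^{1/2}\le\sum_bs_{r_b}r_bX_b(p)$. The symmetric matrix $(2^{-|b-b'|/16})$ has bounded row sums, hence bounded norm. Therefore
\[\T[\Psi]\lem\sum_bs_{r_b}^2r_b^2Y_b\lem\sum_ba_b^2/\beta_b\le A^2.\]

\emph{Lower bound.} Fix a block $b$, and write $r=r_b$ and $\eta=r^{-1/2}$. Let $\alpha^t$ be the matrix of $P_b\bmu^tP_b$ in the basis $(\phi_i)_{i\in B_b}$, plus the transpose of the matrix of $P_b'\bmu^tP_b'$ in the basis $(\phi_i')_{i\in B_b}$. It increases to a limit $\tau$ with trace $\pi_b=\Tr(P_b+P_b')\bmu>0$. Note that $\sum_b\pi_b\le2$. Let $\Pi$ project onto $\Gamma=r^{-1/2}\sum_{i\in B_b}\phi_i\otimes\phi_i'$.

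For each $h\in\mathbb Z$, wait for a stage $t$ with $\Tr\alpha^t>(1+\eta)^h$. If it comes, form $R$ by (\ref{eq:filter}), using the matrices $\alpha^t$ and $(\alpha^t)^T$ in the two bases and the number $\beta=(1+\eta)^{h+1}$ for both registers. List the matrix $c(r/\beta)^2R$ with weight $(1+\eta)^h-(1+\eta)^{h-1}$, where $c$ is a small rational constant. The weights listed for block $b$ sum to at most $\pi_b$. So Proposition \ref{prp:list} applies to the combined list for all blocks.

Consider the largest $h$ with $(1+\eta)^h<\pi_b$. Then $\pi_b\le\beta\le2\pi_b$ and $\Tr(\tau-\alpha^t)\le\eta\beta$, and the weight is at least $\eta\beta/4$. By Lemma \ref{lmm:filter},
\[\Tr R(\bmu\otimes\bmu)\le\Tr R(\tau\otimes\tau^T)\lem\beta^2/r^2+\eta^2\beta^2/r=2\beta^2/r^2.\]
So for small $c$, the listed matrix meets the condition of Proposition \ref{prp:list}. Since $F_2=F_1^T$, we have $\bra{\phi_i\phi_i'}F\ket\Gamma=r^{-1/2}(F_1^2)_{ii}\ge0$ for $i\in B_b$. Thus
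\[\bra\Psi F\ket\Gamma\ge s_{2^b}\sqrt r\,F[\Gamma]\ge s_{2^b}\sqrt r/2,\]
and $R[\Psi]\ge s_{2^b}^2r/4$. Block $b$ therefore contributes $\gem\eta\beta(r/\beta)^2s_{2^b}^2r\gem r^{5/2}s_{2^b}^2/\pi_b$. By Cauchy--Schwarz,
\[\T[\Psi]\gem\sum_br_b^{5/2}s_{2^b}^2/\pi_b\ge(A')^2/2.\qedhere\]
\end{proof}

\begin{cor}\label{cor:epr}
$\D(\Phi_n)\eqa3n/2$. Relativized to an elementary bipartite pure state $\Psi$, we have $\D(\Psi)=\frac32S_{2/5}\pm O(\log n)$, where $S_{2/5}=\frac53\log\sum_is_i^{4/5}$ is the R\'enyi entropy of order $2/5$ of either marginal.
\end{cor}
\begin{proof}
The state $\Phi_n$ is computable from $n$ and has $s_i=N^{-1/2}$. In general, both $\sum_ii^{1/4}s_i$ and $(\sum_is_i^{4/5})^{5/4}$ are within a factor $O(n^{5/4})$ of $\max_b2^{5b/4}s_{2^b}$.
\end{proof}

\subsection{The Halting Probability}
We now give each party a classical string as well. Let $n=m+e$. For $x,y\in\Sigma^m$, put
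\[\Phi_{x,y}=2^{-e/2}\sum_{i\in\Sigma^e}\ket{xi}\ket{yi}.\]
The next theorem is not relativized to $x$ or $y$. It says that the $e$ pairs count as $e$ shared random bits together with a shared prefix of $\Omega$. The length of the prefix is such that the two parties together are $e$ bits short of knowing it.

\begin{thm}\label{thm:omega}
For all $x,y\in\Sigma^m$ and $0\le j\le n$,
\[\big|\D(\Phi_{x,y})-e-j-\I(x:y/\Omega_j)\big|\le\big|\K(\Omega_j/x)+\K(\Omega_j/y)-e\big|+O(\log n).\]
For some such $j$, the right side is $O(\log n)$.
\end{thm}
\begin{proof}
The quantity $\K(\Omega_j/x)+\K(\Omega_j/y)-e$ is at most $O(1)$ at $j=0$, is at least $-O(\log n)$ at $j=n$, and changes by $O(1)$ at each step. This proves the last sentence.

In this proof, $\preceq$ denotes inequality up to a factor $n^{O(1)}$. Algorithms may use a bounded number of integers of size $O(n)$, at a cost of $O(\log n)$ bits. Put
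\[a=\K(x),\quad b=\K(y),\quad a'=\K(x,\Omega_j),\quad b'=\K(y,\Omega_j),\quad c=\K(x,y,\Omega_j),\]
\[D_1=2e+a+b-c,\qquad D_2=e+a'+b'-c.\]
By the chain rule, up to $O(\log n)$ we have $D_2=e+j+\I(x:y/\Omega_j)\ge0$ and $D_2-D_1=\K(\Omega_j/x)+\K(\Omega_j/y)-e$. So it suffices to prove
\[2^{\min(D_1,D_2)}\preceq\T[\Phi_{x,y}]\preceq1+2^{D_1}+2^{D_2}.\]
Let $P_x$ project onto $\ket x\otimes\Q_e$.

\emph{Lower bound.} Apply Solovay completeness to the real $\sum_n\Tr\bmu_n/n^2$. It lets us compute from $\Omega_j$ and $n$ a stage $t$ with $\Tr(\bmu-\bmu^t)\preceq2^{-j}$. The function $x'\mapsto\Tr P_{x'}\bmu$ is a lower computable semimeasure. The function $x'\mapsto2^j\Tr P_{x'}(\bmu-\bmu^t)$ is lower computable from $\Omega_j$ and has sum $\preceq1$. By the coding theorem,
\[\Tr P_x\bmu\preceq2^{-a},\qquad\Tr P_x(\bmu-\bmu^t)\preceq2^{-j-\K(x/\Omega_j)}\preceq2^{-a'},\]
and likewise for $y$. Form $R$ by (\ref{eq:filter}), where $\Pi$ projects onto $\Phi_{x,y}$, $\alpha_1=P_x\bmu^tP_x$ and $\alpha_2=P_y\bmu^tP_y$. For $\beta_1$ and $\beta_2$, take $\Tr P_x\bmu$ and $\Tr P_y\bmu$ rounded up to powers of two. Lemma \ref{lmm:filter} gives
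\[\Tr R(\bmu\otimes\bmu)\preceq2^{-2e-a-b}+2^{-e-a'-b'},\qquad R[\Phi_{x,y}]\ge1/4.\]
So $2^hR$ is a test for an integer $h=c+\min(D_1,D_2)-O(\log n)$. It is elementary, and computable from $x,y,\Omega_j$ and $O(\log n)$ further bits. Hence $2^{-c}\preceq\ml(2^hR/n)$, and the lower bound follows.

\emph{Upper bound.} All tests have trace $\lem4^n$. So it suffices to show, for each integer $0\le\ell\le2n+O(1)$, that
\[S=\{p\text{ valid}:\nu_p[\Phi_{x,y}]>2^\ell\}\quad\text{has}\quad w(S)\preceq2^{-\ell}(1+2^{D_1}+2^{D_2}).\]
The function $\sum_pw_p\m(\cdot/p)$, summed over the domain of $U_n$, is a semimeasure that is lower computable from $n$. Thus for $S'\subseteq S$,
\begin{equation}\label{eq:coding}
\text{if }\K(x,y,\Omega_j/p)\le u\text{ for all }p\in S',\text{ then }w(S')\preceq2^{u-c}.
\end{equation}
For $s\in\Sigma^j$, let $t(s)$ be the first stage with $\Omega^t>0.s$, if there is one. Then $t(\Omega_j)$ exists, and $\Omega^t$ begins with $\Omega_j$ for all $t\ge t(\Omega_j)$. Say that $p$ \emph{flags} $(x',y')$ at stage $t$ if $\nu_p^t[\Phi_{x',y'}]>2^\ell$. Call $p\in S$ \emph{early} if it flags $(x,y)$ at stage $t(\Omega_j)$, and \emph{late} otherwise.

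We first treat late programs. Universality gives $2^{-a-e}\sum_{\K(x')\le a}P_{x'}\preceq\bmu$, and likewise for $b$. So a valid $p$ ever flags $\preceq2^{2e+a+b-\ell}$ pairs with $\K(x')\le a$ and $\K(y')\le b$. These pairs can be enumerated from $p$, and $(x,y)$ can be described by its position in the enumeration. If $p$ is late, the first stage at which it flags $(x,y)$ also reveals $\Omega_j$. By (\ref{eq:coding}), the late programs have weight $\preceq2^{D_1-\ell}$.

For early programs, we attach to every $s$ for which $t(s)$ exists a list $L_s$ of $O(n)$ unit vectors from $2^{-e/2}\{\pm1\}^{2^e}$. Say that $p$ is \emph{caught} at $(x',y',s)$ if
\[\nu_p^{t(s)}\big[\ket{x'}\ket g\otimes\ket{y'}\ket g\big]\ge2^{\ell-e-1}\quad\text{for some }g\in L_s.\]
Call $p$ \emph{exceptional} for $s$ if it flags some pair $(x',y')$ at stage $t(s)$ but is not caught at $(x',y',s)$. By Lemma \ref{lmm:round}, for a random list the expected weight of exceptional programs is at most $4^n(1-\gamma)^{|L_s|}$. So some list of length $O(n)$ makes this weight at most $2^{-\ell}$. The condition is decidable once $t(s)$ is known, and we let $L_s$ be the first list that meets it.

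The matrix
\[2^{-a'}\sum_{\substack{x',s:\ \K(x',s)\le a'\\ t(s)\text{ exists}}}\ \sum_{g\in L_s}\ket{x'}\bra{x'}\otimes gg^*\]
is lower computable from $O(\log n)$ bits and has trace $O(n)$, so it is $\preceq\bmu$. Tensor it with its analogue for $b'$, and keep only the terms with the same $s$ and $g$ on both sides. This shows that a valid $p$ is caught at $\preceq2^{e+a'+b'-\ell}$ triples with $\K(x',s)\le a'$ and $\K(y',s)\le b'$. These triples can be enumerated from $p$ without knowing $\Omega_j$. If $p$ is early and not exceptional for $\Omega_j$, they include $(x,y,\Omega_j)$. By (\ref{eq:coding}), the early programs have weight $\preceq2^{D_2-\ell}+2^{-\ell}$.
\end{proof}

\begin{cor}
Let $m\le e$. Up to $O(\log n)$, we have $\D(\Phi_{0^m,0^m})=3e/2$ and $\D(\Phi_{0^m,\Omega_m})=(3e+m)/2$.
\end{cor}
\begin{proof}
Take $j=\lceil e/2\rceil$ and $j=\lceil(e+m)/2\rceil$, respectively.
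\end{proof}
In particular, $e$ EPR pairs reach the von Neumann value $2e$, up to $O(\log e)$, when one party holds $\Omega_e$ and the other holds only zeros.

\section{No-Cloning with Entangled Outputs}
Consider a machine that spreads $m$ input qubits over $k$ registers. Let $\Lambda$ be the uniform distribution on the unit sphere of $\Q_m$. By Theorem 7 of \citep{Epstein19}, most inputs have bounded self information. The next theorem gives the best possible average bound on the information shared by the outputs.

\begin{thm}\label{thm:outputs}
Let $k\ge2$, $0\le m\le n$, and $f=(k-1/k)n-(1-1/k)m$.
\begin{enumerate}
\item Every isometry $V:\Q_m\to\Q_n^{\otimes k}$, computable or not, satisfies $\log\int2^{\D(V\ket\psi)}d\Lambda\lea f$.
\item There is an elementary unitary transform $C$, computable from $n$ and $m$, such that, relativized to $m$, we have $\D(C\ket\psi\ket{0^{kn-m}})\gea f$ for every pure state $\ket\psi\in\Q_m$.
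\end{enumerate}
\end{thm}
\begin{proof}
Let $M=2^m$.

(1) The integral equals $\Tr\T\omega$ for $\omega=VV^*/M$. Every valid $p$ has $\Tr\nu_p\omega\le\Tr\nu_p/M\le cN^k/M$ for a constant $c$. By Lemma \ref{lmm:tail},
\[\Tr\T\omega\lem\int_0^{cN^k/M}(N^{k-1}/\lambda)^{1/k}\,d\lambda\lem N^{1-1/k}(N^k/M)^{1-1/k}=2^f.\]

(2) For a unitary $C$, let $\Pi$ project onto $C(\Q_m\otimes\ket{0^{kn-m}})$. We first find $C$ for which (\ref{eq:flat}) holds with $r=N$. The supremum of $\Pi[v]$ over unit product vectors is the supremum of $|T|^2$ over unit arguments, where
\[T(v_1,\dots,v_k,\psi)=\bra{v_1\otimes\dots\otimes v_k}C\ket\psi\ket{0^{kn-m}}.\]
For Haar random $C$ and fixed unit arguments, $\Pr(|T|^2\ge u)=\max(1-u,0)^{N^k-1}\le\exp(-uN^k/2)$. Each of the $k+1$ unit spheres has a $1/(2k+2)$-net of size at most $(4k+5)^{2N}$. Changing one argument at a time shows that $\sup|T|$ is at most twice its maximum over the nets. Hence
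\[\Pr\big(\sup|T|^2\ge\kappa N^{1-k}\big)\le(4k+5)^{2N(k+1)}\exp(-\kappa N/8),\]
which is below $1$ for a large integer $\kappa$ depending only on $k$. The condition $\sup|T|^2<\kappa N^{1-k}$ is open, and it is semidecidable for elementary $C$. The Cayley transforms of elementary Hermitian matrices are elementary and dense in the unitary group. So a search finds a suitable elementary $C$.

Let $L=\lceil(N/M)^{1/k}\rceil$. For each $h\in\{0,\dots,L-1\}$, wait for a stage $t$ with $\Tr\bmu^t>h/L$. If it comes, form $R$ by (\ref{eq:filter}) with all $\alpha_j=\bmu^t$ and $\beta_j=1$. List $c'N^kR/M$ with weight $1/L$, where $c'$ is a small rational constant. For the largest $h$ whose stage comes, $\Tr(\bmu-\bmu^t)\le1/L$. Lemma \ref{lmm:filter} then gives
\[\Tr R\bmu^{\otimes k}\lem MN^{-k}+N^{1-k}L^{-k}\le2MN^{-k}.\]
So for small $c'$, this listed matrix meets the condition of Proposition \ref{prp:list}. Every output $\Psi$ lies in the range of $\Pi$, so $R[\Psi]\ge1/4$ and $\T[\Psi]\gem N^k/(ML)\gem2^f$.
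\end{proof}

\begin{cor}\label{cor:max}
For each fixed $k\ge1$, $\max_\omega\D(\omega)\eqa(k-1/k)n$. Let $h(n)$ be the least number such that, for all elementary unitary transforms $C$ on $2n$ qubits and all pure states $\ket\psi\in\Q_n$, relativized to $C$,
\[\D(C\ket\psi\ket{0^n})\le\I(\ket\psi:\ket\psi)+h(n).\]
Then $h(n)\eqa3n/2$.
\end{cor}
\begin{proof}
The case $k=1$ is Theorem \ref{thm:typical}. For $k\ge2$, the maximum is attained at a pure state, and Theorem \ref{thm:outputs} applies with $m=0$. The identity is a product test, so $\I(\ket\psi:\ket\psi)\gea0$ and $h(n)\lea3n/2$. Conversely, the usual circuit of Hadamard and controlled-not gates maps $\ket{0^n}\ket{0^n}$ to $\Phi_n$. It is computable from $n$ and elementary up to a global phase. By Theorem \ref{thm:typical} and Corollary \ref{cor:epr}, its input has self information $O(1)$ and its output has $\D\eqa3n/2$.
\end{proof}

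\section{Discussion}
The information in Theorem \ref{thm:outputs} is created by the machine and is not a copy of the input. The theorem is thus consistent with (\ref{eq:epstein}), and it shows the exact loss in extending that inequality to the deficiency $\D$ of a joint output.

Several questions remain. Our constants depend on $k$, and we have not determined the maximum of $\D$ when $k$ grows with $n$. Theorem \ref{thm:schmidt} covers only pure states. For a fixed elementary mixed state $\omega$ of two parties, does $\D(\omega^{\otimes l})/l$ converge as $l\to\infty$, and is the limit a known measure of correlation? Finally, is there a version of Theorem \ref{thm:omega} with constant precision?

\end{document}
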